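# Instantaneous Blow-Up of Stochastic Gradient Flow: A Sharp Growth Threshold for Dynamical Mean-Field Theory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dynamical mean-field theory (DMFT) describes the stochastic gradient flow (SGF), a diffusion model of multi-pass SGD, when the sample size $n$ and the dimension $d$ are proportional. The existing theorems require a globally Lipschitz loss gradient. We show that this requirement can be relaxed by the square root of a logarithm, and no further. For regression with a loss gradient $\psi$ in a class of regular subquadratic functions, and for $n/d\to\delta>1$, a high-dimensional limit exists for all admissible data if and only if $\psi(r)=O(|r|\sqrt{\log|r|})$. Above this threshold, we construct data for which the parameters diverge at every positive time and temperature. For the strictly convex loss $|r|^{2+\alpha}$ with $0<\alpha<1$ and symmetric log-normal label noise, the SGF reaches infinity at a time that tends to zero with the dimension, although gradient flow stays bounded.

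## 1 Introduction

Stochastic gradient descent (SGD) is often studied through a diffusion with matching drift and covariance (Li et al., 2019). Nishiyama and Imaizumi (2026) proved that this diffusion, the SGF, has a deterministic high-dimensional limit on a short time interval, given by a DMFT equation. Fan and Wang (2026), in the revised version of their paper, obtain the limit on every bounded interval. Both results allow an unbounded loss gradient, provided that it is globally Lipschitz. Appendix A reviews other related work.

The Lipschitz assumption excludes every loss that grows faster than the square loss. This leaves two questions.

1. Does the limit persist, at least for short times and small temperatures, under slightly faster growth?
2. If not, where is the threshold, and what does the SGF do beyond it?

One might expect a positive answer to the first question, since the initial residuals have moments of all orders and truncation should then change little. We show that the answer is negative. Our contributions are as follows.

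**Instantaneous blow-up.** We give convex regression problems that satisfy the data assumptions of Nishiyama and Imaizumi and for which the SGF has no limit on any time interval. Under an integral condition, its explosion time tends to zero (Theorem 3.1).

**A matching positive result.** The limit exists if the derivative of the loss gradient is $O(\sqrt{\log|r|})$, and it exists for all times if this derivative is $o(\sqrt{\log|r|})$ (Theorem 3.2). The two theorems give an exact criterion (Corollary 4.2).

**Proof technique.** Above the threshold, the Lipschitz stability estimates behind DMFT are unavailable, so we work at finite $n$. We show that the large excursions of the residuals can be described by $o(n)$ bits, condition on this description, and compare two coupled copies of the conditioned flow.

| | Derivative of the loss gradient | Conclusion |
|---|---|---|
| Nishiyama and Imaizumi (2026) | bounded | limit for short times |
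| Fan and Wang (2026) | bounded | limit for all times |
| Theorem 3.2 | $o(\sqrt{\log r})$ | limit for all times |
| Theorem 3.2 | $O(\sqrt{\log r})$ | limit for short times |
| Theorem 3.1, Corollary 4.2 | not $O(\sqrt{\log r})$ | blow-up at time $0+$ for some admissible data |

*Table 1: Results on the high-dimensional limit of the SGF. The last row uses Assumption 2.2 and $\delta>1$.*

**Notation.** We write $\|\cdot\|$ for the Euclidean norm of a vector, the Frobenius norm of a parameter matrix, and the operator norm of a data matrix. The $\ell_q$ norm is $\|\cdot\|_q$, and $\odot$ is the entrywise product. The empirical law of the rows of a matrix is $\hat{\mathsf P}(\cdot)$, and $W_k$ is the $k$-Wasserstein distance. Constants $c,C>0$ do not depend on $n$ and may change between lines.

## 2 Setup

**Stochastic gradient flow.** Let $X\in\mathbb R^{n\times d}$ have rows $x_i$, and let $z\in\mathbb R^n$. At temperature $\tau$, the SGF for $\theta^t\in\mathbb R^{d\times m}$ is

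$$
d\theta^t=-\Big(h(\theta^t)+\frac dn X^\top\ell(r^t;z)\Big)dt+\sqrt{\frac{\tau d}{n}}\sum_{i=1}^n x_i\,\ell(r_i^t;z_i)^\top dB_i^t,\qquad r^t=X\theta^t. \tag{1}
$$

Here $B$ is a Brownian motion in $\mathbb R^n$, and $h,\ell$ act on rows. For locally Lipschitz coefficients, (1) has a unique strong solution up to an explosion time $\zeta$. We set $\|\theta^t\|=\infty$ for $t\ge\zeta$.

We say that the SGF *has a limit on* $[0,T]$ if, for all $t_1,\dots,t_L\le T$, both $\hat{\mathsf P}(\theta^{t_1},\dots,\theta^{t_L})$ and $\hat{\mathsf P}(r^{t_1},\dots,r^{t_L},z)$ converge in $W_2$, in probability, to deterministic laws. This is the convergence in Theorem 3.2 of Nishiyama and Imaizumi.

**Regression.** Our examples have labels $X\theta^*+z$, no regularizer, and a loss with derivative $\psi$. The flow for $\theta^t\in\mathbb R^d$ is

$$
d\theta^t=\sum_{i=1}^n x_i\,\psi(u_i^t)\Big(-\frac dn\,dt+\sqrt{\frac{\tau d}{n}}\,dB_i^t\Big),\qquad u^t=X(\theta^t-\theta^*)-z. \tag{2}
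$$

This is (1) for the pair $(\theta^t,\theta^*)$, with $m=2$.

**Assumptions.** The first assumption is the data assumption of Nishiyama and Imaizumi.

**Assumption 2.1 (Data).** We have $n/d\to\delta\in(0,\infty)$. The entries of $\sqrt d\,X$ are independent and centered, with unit variance and uniformly bounded sub-Gaussian norm. The initial parameter and $z$ are independent of $X$, and their empirical laws converge almost surely in every $W_k$. We denote the limit for $z$ by $\mathsf P(z)$.

The next two assumptions are used only for blow-up.

**Assumption 2.2 (Loss).** The function $\psi$ is $C^1$. There are $M\ge1$, $\alpha\in(0,1)$ and a $C^1$ function $a:[0,\infty)\to[1,\infty)$ with $0\le ra'(r)\le\alpha a(r)$ such that

$$
|\psi'(r)|\le Ma(|r|)\ \text{ for all } r,\qquad |\psi(r)|\ge |r|a(|r|)/M\ \text{ for } |r|\ge M.
$$

**Assumption 2.3 (Noise).** The $z_i$ are i.i.d. from a fixed law with finite moments of all orders. This law is bounded below by a symmetric sub-probability measure $\mathsf Q$. For some sequences $R_j\to\infty$ and $\gamma_j\ge2$,

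$$
\mathsf Q\{|z|\ge R_j^2\}\ge R_j^{-\gamma_j},\qquad \gamma_j=O(\log a(R_j)),\qquad \frac{\gamma_j^2\log R_j}{a(R_j)^2}\to0.
$$

Section 4 shows that such a law exists whenever $\limsup_{r\to\infty}a(r)^2/\log r=\infty$.

## 3 Main Result

**Main results.** We begin with the obstruction.

**Theorem 3.1 (Instantaneous blow-up).** *Consider (2) under Assumptions 2.1–2.3, with $\tau>0$ and $\delta>1$. Suppose that $\theta^0,\theta^*$ are deterministic and that the entries of $\sqrt d\,X$ are i.i.d. from a fixed law.*

*(a) For every $t_0>0$, $\inf_{t\ge t_0}\|\theta^t\|^2/d\to\infty$ in probability.*

*(b) If $\int_1^\infty \frac{dr}{r\,a(r)^2}<\infty$, then $\zeta\to0$ in probability.*

Replacing $W_2$ by weak convergence does not restore a limit. By property (X3) in Appendix B, part (a) forces a positive fraction of the predictions to diverge.

The second theorem concerns the general flow. Fix a smooth, odd, 1-Lipschitz function $\chi$ that is the identity on $[-1,1]$ and constant on $[2,\infty)$. Applying $\chi$ entrywise, define

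$$
\ell^\lambda(r;z)=\ell\big(\lambda\chi(r/\lambda);\lambda\chi(z/\lambda)\big).
$$

**Theorem 3.2 (Limit up to the threshold).** *Suppose Assumption 2.1 holds. Let $h\in C^2$ have bounded first and second derivatives. Let $\ell\in C^3$ satisfy $\|\ell(0;z)\|\le C(1+|z|)^{p_0}$ for some $p_0\ge2$, and*

$$
\mathsf g:=\limsup_{\|r\|+|z|\to\infty}\frac{\|\nabla_r\ell(r;z)\|_{\rm op}^2}{\log(\|r\|+|z|)}<\infty .
$$

*There is $c_*>0$, depending only on $\tau,\delta,p_0$ and the sub-Gaussian bound, such that the SGF has a limit on $[0,T]$ whenever $\mathsf gT<c_*$. For $\lambda=2,4,8,\dots$, this limit is within $O(\lambda^{-1/2})$ in $W_2$ of the limit for the Lipschitz function $\ell^\lambda$.*

**Comparison with earlier work.** Nishiyama and Imaizumi expected their horizon $T_*$ to be infinite for Lipschitz gradients, as Fan and Wang's theorem confirms under its assumptions. Theorem 3.1 shows that $T_*=0$ can occur slightly outside that class. Since the theorem concerns the SGF itself, no modification of the DMFT equation avoids this conclusion.

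**Proof sketch.** The proofs are in Appendices B and C. The intuition is that an isolated residual behaves like the solution of $du=\psi(u)\,dB$. This process never explodes. Under the condition in (b), however, it is a strict local martingale, whose quadratic variation has infinite mean. The SGF passes this quadratic variation on to all other residuals.

Two effects could stop this feedback. The drift exerted by the other samples is controlled only in $\ell_2$, so it might suppress the few escaping residuals. Also, one excursion of height above $\sqrt n$ moves the whole system. The proof has three steps.

1. We measure $\theta^t-\theta^0$ by the smallest $\ell_q$ norm, with $q<2$, of a representation as a combination of samples. Once this size is large, it stays large, and under the integral condition it explodes.
2. Suppose it stays bounded for a positive time. Then the large excursions are well approximated by one of $e^{o(n)}$ paths. We fix one such path by adding a drift of energy $o(n)$ to $B$.
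3. We couple two copies that share this path and use independent noise on the escaping samples. The common drift cancels in their difference. The tail of the quadratic variations must then double repeatedly, which is impossible.

## 4 Applications and Special Cases

### 4.1 Power Losses

**Corollary 4.1.** *Take the loss $L(r)=|r|^{2+\alpha}/(2+\alpha)$ with $0<\alpha<1$. Let $z_i=\pm\exp(\xi_i)$, with independent fair signs and standard Gaussian $\xi_i$. Let $X,\theta^0,\theta^*$ be as in Theorem 3.1. Then $\zeta\to0$ in probability for every $\tau>0$.*

*Proof.* Take $a(r)=(1+r)^\alpha$, $R_j=2^j$, $\gamma_j=C\log R_j$, and let $\mathsf Q$ be the law of $z_i$. ∎

At $\tau=0$, the energy identity gives $\|\theta^t-\theta^0\|^2/d\le (t/n)\sum_iL(u_i^0)=O(t)$. Hence the limits $\tau\to0$ and $d\to\infty$ do not commute on any time interval.

### 4.2 The Exact Threshold

**Corollary 4.2.** *Let $\psi\in C^3$ satisfy Assumption 2.2. Fix $\tau>0$, $\delta>1$, and any law $\mathsf P(z)$ with finite moments of all orders, for example a Gaussian. The following are equivalent.*

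*(i) For all data satisfying Assumption 2.1 with noise limit $\mathsf P(z)$, the flow (2) has a limit on $[0,T]$ for some $T>0$.*

*(ii) $\psi(r)=O(|r|\sqrt{\log|r|})$ as $|r|\to\infty$.*

*If (ii) fails, the data can be chosen so that the conclusions of Theorem 3.1 hold.*

*Proof.* By Assumption 2.2, (ii) is equivalent to $a(r)^2=O(\log r)$. In that case Theorem 3.2 applies.

Otherwise, choose increasing $R_j\ge2^j$ such that $\gamma_j:=\log(a(R_j)^2/\log R_j)$ is at least 2 and tends to infinity. Let $\mathsf Q_0$ put mass $R_j^{-\gamma_j}/2$ at each of $\pm R_j^2$, and the remaining mass at zero. All its moments are finite. For fixed $\epsilon>0$, the law $(1-\epsilon)\mathsf P(z)+\epsilon\mathsf Q_0$ satisfies Assumption 2.3 with exponents $\gamma_j+1$ and $j$ large. So Theorem 3.1 applies, with Gaussian $X$.

By a diagonal argument, its conclusions persist when $\epsilon=\epsilon_n\to0$ slowly enough. The moments of these mixtures are bounded uniformly in $n$. Fourth-moment estimates and Borel–Cantelli therefore give $\hat{\mathsf P}(z)\to\mathsf P(z)$ almost surely in every $W_k$. ∎

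For $\psi(r)=r\log^\beta(e+r^2)$ with $\beta\ge0$, the limit thus exists for all times if $\beta<1/2$ and for short times if $\beta=1/2$. If $\beta>1/2$, there are admissible data with $\zeta\to0$.

## 5 Discussion

We have located the growth rate at which the high-dimensional limit of the SGF ceases to exist. Several questions remain open.

Our examples use either noise with tails heavier than Gaussian, or a vanishing fraction of outliers added to arbitrary noise. The proof does not cover exactly i.i.d. Gaussian noise, the range $\delta\le1$, or gradients of quadratic and faster growth. It makes no claim about discrete SGD.

Theorem 3.2 identifies the limit through truncation, and we have not shown that it solves the untruncated DMFT equation. Finally, for $\psi(r)\sim c\,r\sqrt{\log|r|}$, a one-sample moment calculation suggests the exact horizon $2\delta\log2/(\tau c^2)$. This value is a conjecture.

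## References

- L. Andersen and V. Piterbarg (2007). Moment explosions in stochastic volatility models. *Finance Stoch.* 11.
- M. Boué and P. Dupuis (1998). A variational representation for certain functionals of Brownian motion. *Ann. Probab.* 26.
- M. Celentano, C. Cheng and A. Montanari (2021). The high-dimensional asymptotics of first order methods with random data. arXiv:2112.07572.
- F. Delbaen and H. Shirakawa (2002). No arbitrage condition for positive diffusion price processes. *Asia-Pac. Financ. Markets* 9.
- G. dos Reis, S. Engelhardt and G. Smith (2018). Simulation of McKean Vlasov SDEs with super linear growth. arXiv:1808.05530.
- Z. Fan and L. Wang (2026). High-dimensional learning dynamics of multi-pass stochastic gradient descent in multi-index models. arXiv:2601.21093.
- M. Foondun, D. Khoshnevisan and E. Nualart (2023). Instantaneous everywhere-blowup of parabolic SPDEs. arXiv:2305.08458.
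- C. Gerbelot, E. Troiani, F. Mignacco, F. Krzakala and L. Zdeborová (2024). Rigorous dynamical mean-field theory for stochastic gradient descent methods. *SIAM J. Math. Data Sci.* 6.
- Q. Han (2025). Entrywise dynamics and universality of general first order methods. *Ann. Statist.* 53.
- W. Hong, W. Liu and W. Stannat (2026). Quantitative blow-up and maximal solutions for McKean–Vlasov diffusions. arXiv:2612.05685.
- B. Kashin (1977). Diameters of some finite-dimensional sets and classes of smooth functions. *Izv. Akad. Nauk SSSR Ser. Mat.* 41.
- R. Khasminskii (2012). *Stochastic Stability of Differential Equations*, 2nd ed. Springer.
- Q. Li, C. Tai and W. E (2019). Stochastic modified equations and dynamics of stochastic gradient algorithms I. *J. Mach. Learn. Res.* 20.
- C. Mueller (2000). The critical parameter for the heat equation with a noise term to blow up in finite time. *Ann. Probab.* 28.
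- S. Nishiyama and M. Imaizumi (2026). High-dimensional limit of stochastic gradient flow via dynamical mean-field theory. arXiv:2602.06320.
- M. Rudelson and R. Vershynin (2009). Smallest singular value of a random rectangular matrix. *Comm. Pure Appl. Math.* 62.
- R. Vershynin (2018). *High-Dimensional Probability*. Cambridge University Press.

## Appendix A. Related Works

**Rigorous DMFT.** Celentano et al. (2021) treat gradient flow, and Gerbelot et al. (2024) treat SGD with proportional batch size. The closest results are those in Table 1. The leave-one-out comparison in Appendix C is a standard device, used for related dynamics by Han (2025) and by Fan and Wang (2026).

**Blow-up of stochastic systems.** The integral in Theorem 3.1(b) is the strict local martingale test of Delbaen and Shirakawa (2002). The horizon conjectured in Section 5 is a moment explosion of the kind studied by Andersen and Piterbarg (2007).

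For stochastic heat equations, superlinear noise can cause blow-up (Mueller, 2000), and superlinear drift can cause instantaneous blow-up (Foondun et al., 2023). Hong et al. (2026) study blow-up of moments in McKean–Vlasov equations. Dos Reis et al. (2018) observe that one diverging particle can corrupt an Euler scheme for a particle system. These works do not treat interaction through a random Gram matrix.

**Tools.** Our explosion test follows Khasminskii (2012). Property (X3) below is a form of Kashin's (1977) theorem that vectors in a random subspace are spread out. We turn conditioning into a drift using the formula of Boué and Dupuis (1998).

## Appendix B. Proof of Theorem 3.1

Multiply time by $\tau d/n$, which does not affect the claims. Put $G=XX^\top$, and let $G_0$ be its off-diagonal part. Define

$$
\ell_i^t=\psi(u_i^t),\qquad Z_i^t=B_i^t-t/\tau,\qquad v_i^t=\int_0^t\ell_i\,dZ_i,\qquad A_i(t)=\int_0^t\ell_i^2 .
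$$

Then $\vartheta^t:=\theta^t-\theta^0=X^\top v^t$ and $u^t=u^0+Gv^t$. We call $A_i$ the *clock* of sample $i$. The symbols $\mathbf E,\mathbf P$ include an average over a uniformly random index $i$.

Set $p=1+\alpha$ and $\Psi(r)=ra(r)$. Fix $q\in(1,2/p)$, put $\eta=2/q-p>0$, and fix an integer $\nu\ge8/(q-1)$. The assumptions give $a(r)\to\infty$ and $a(\lambda r)\le\lambda^\alpha a(r)$ for $\lambda\ge1$.

For suitable constants $c_0,C$, let $\mathcal X$ be the event that the following hold.

- **(X1)** $\|X\|\le C$, $\min_iG_{ii}\ge1/2$, and $\sum_iz_i^4\le Cn$.
- **(X2)** $\|X^\top y\|\ge\|y\|/2$ whenever $y$ has at most $c_0n$ nonzero entries.
- **(X3)** For every $\vartheta$, at least $c_0n$ indices satisfy $|x_i^\top\vartheta|\ge c_0\|\vartheta\|/\sqrt n$.
- **(X4)** $\max_l\sum_{i\ne l}|G_{il}|^\nu\le Cn^{1-\nu/2}$.

We have $\mathbb P(\mathcal X)\to1$. Properties (X1) and (X2) follow from the law of large numbers and the standard norm and restricted isometry bounds (Vershynin, 2018, Theorems 3.1.1, 4.4.5 and 10.5.11).

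For (X3), consider an $N\times d$ matrix, $N\ge d$, with i.i.d. centered sub-Gaussian entries of unit variance. Rudelson and Vershynin (2009, Theorem 1.1) prove that

$$
\mathbb P\{s_{\min}\le\epsilon(\sqrt N-\sqrt{d-1})\}\le(C\epsilon)^{N-d+1}+e^{-cN}.
$$

Since $\delta>1$, a union bound shows that for small $c_0$, the smallest singular value of $X$ exceeds $c_0$ after any $c_0n$ rows are deleted. This implies (X3).

For (X4), condition on $x_l$ with $\|x_l\|\le C$. The variables $\sqrt n\,G_{il}$, $i\ne l$, are independent and uniformly sub-Gaussian. A fourth-moment bound gives failure probability $O(n^{-2})$ for each $l$.

All expectation bounds below are conditional on a point of $\mathcal X$, where $\|u^0\|^2\le Cn$. With $\rho(r)=(1+r^2)^{q/2}$, define two sizes of $\vartheta$:

$$
b=1+\frac{\|\vartheta\|}{\sqrt n},\qquad s=\Big(\min_{w:\,X^\top w=\vartheta}\frac1n\sum_i\rho(w_i)\Big)^{1/q}.
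$$

Let $T_K$ be the first time at which $s\ge K$.

**Lemma B.1.** *For large $n$, we have $1\le s\le Cb$ and $\|\vartheta\|\le Cn^{1/q}s$. There is a constant $b_0$ such that, before $\zeta$, $ds=\mathfrak d\,dt+d\mathfrak m$ for a local martingale $\mathfrak m$, with*

$$
\mathfrak d\ge c\,\Psi(b)^2/s-C\,1\{b\le b_0\},\qquad d\langle\mathfrak m\rangle\le Cn^{-\eta}\Psi(b)^2\,dt .
$$

**Proposition B.2.** *For every $K$, $T_K\to0$ in probability.*

*Proof of Theorem 3.1.* Take $K$ so large that $s\ge K/2$ implies $b>b_0$. Consider the flow from $T_K$ until it explodes or $s$ returns to $K/2$.

For fixed $k$ and large $n$, Lemma B.1 and Itô's formula show that $s^{-k}$ is a positive local supermartingale during this period. The return probability is therefore at most $2^{-k}$. Since $k$ is arbitrary, it tends to zero. Proposition B.2 and $s\le Cb$ now give (a).

For (b), let $V(s)=\int_s^\infty dr/(ra(r)^2)$. Then $V'=-1/(sa(s)^2)$ and $0\le V''\le3/\Psi(s)^2$. During the same period, the drift of $V(s)$ is at most

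$$
-(c-Cn^{-\eta})\,\Psi(b)^2/\Psi(s)^2\le-c',
$$

where $c'>0$ does not depend on $K$. The period thus has expected length at most $V(K)/c'$. Let $n\to\infty$ and then $K\to\infty$. ∎

### B.1 Proof of Lemma B.1

By (X3), $X^\top w=\vartheta$ has a solution with $\|w\|\le C\|\vartheta\|$. Jensen's inequality gives $s\le Cb$. From now on, $w$ denotes the minimizer. It satisfies $\|\vartheta\|\le C\|w\|_q\le Cn^{1/q}s$.

We have $|\ell_i|\le C\Psi(b)(1+|u_i|/b)^p$ and $\|u\|^2\le Cnb^2$. Since $pq\le2\le2p$, it follows that

$$
\|\ell\|_q\le Cn^{1/q}\Psi(b),\qquad\|\ell\|^2\le Cn^p\Psi(b)^2. \tag{3}
$$

Let $F=s^q$. The implicit function theorem, applied to the Lagrange conditions, shows that $F$ is smooth in $\vartheta$ and that $n\nabla^2F=(X^\top\operatorname{diag}(\rho''(w))^{-1}X)^{-1}$. In the sample directions,

$$
n\,x_i^\top\nabla F=\rho'(w_i),\qquad n\,x_i^\top\nabla^2F\,x_i=\min_{y:\,X^\top y=x_i}\sum_l\rho''(w_l)y_l^2 .
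$$

Let $S=\{l:\rho(w_l)>4s^q/c_0\}$. Then $|S|\le c_0n/4$, and $\rho''(w_l)\ge cs^{q-2}$ for $l\notin S$. If $i\notin S$ and $X^\top y=x_i$, then $X^\top y_{S^c}=X^\top(\mathbf e_i-y_S)$. By (X1) and (X2), $\|y_{S^c}\|\ge c$. Hence

$$
n\,x_i^\top\nabla^2F\,x_i\ge cs^{q-2}\qquad(i\notin S).
$$

At most $c_0n/4$ entries of $u^0$ exceed a suitable constant in absolute value. So for large $b$, (X3) gives at least $c_0n/2$ indices outside $S$ with $|\ell_i|\ge c\Psi(b)$. The second-order term in Itô's formula for $F$ is always nonnegative, and for such $b$ it is at least $cs^{q-2}\Psi(b)^2$.

By Hölder's inequality and (3), the first-order drift has absolute value at most

$$
Cs^{q-1}\Psi(b)\le Cs^{q-2}\Psi(b)^2/a(b).
$$

For large $b$ this is absorbed by the second-order term, and for bounded $b$ it is bounded.

Finally, $\max_i|\rho'(w_i)|\le C(n^{1/q}s)^{q-1}$. By (3), the quadratic variation of $F$ has rate at most $Cn^{-\eta}s^{2q-2}\Psi(b)^2$. Itô's formula for $s=F^{1/q}$ completes the proof. ∎

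### B.2 Proof of Proposition B.2

Suppose that $\mathbb P(T_K>2t_0)\ge5\epsilon_0$ along a subsequence, for some $K$, $t_0\in(0,1/2)$ and $\epsilon_0>0$. We work along this subsequence. Constants may now depend on $K,t_0,\epsilon_0$, but not on the index $j$ in Assumption 2.3.

#### B.2.1 Bounds on the Clocks

Put $T=T_K\wedge1$. Lemma B.1 and optional stopping give

$$
\mathbb E\int_0^T\Psi(b)^2\,dt\le C. \tag{4}
$$

**Lemma B.3.** $\mathbf E\big[A_i(T)^{q/2}+\sup_{t\le T}|v_i^t|^q\big]\le C$.

*Proof.* Let $Q=\mathbf E(1+A_i(T))^{q/2}$, which is finite for each $n$, and let $q'=q/(q-1)>2$. Define

$$
\tilde v_i=\int_0^T\ell_i\,dB_i,\qquad\phi_i=\int_0^T(1+A_i)^{q/2-1}\ell_i\,dB_i .
$$

The Itô isometry gives

$$
\mathbb E\,\tilde v^\top G\phi=\frac2q\sum_iG_{ii}\,\mathbb E\big[(1+A_i(T))^{q/2}-1\big]\ge\frac n2(Q-1).
$$

The quadratic variations satisfy $\langle\phi_l\rangle\le C(1+A_l(T))^{q-1}$. The matrix $(G_{il}^2)$ has bounded row and column sums. The Burkholder–Davis–Gundy (BDG) and Jensen inequalities therefore give

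$$
\mathbb E\|G\phi\|_{q'}^{q'}\le C\sum_i\mathbb E\Big(\sum_lG_{il}^2\langle\phi_l\rangle\Big)^{q'/2}\le CnQ .
$$

Let $w$ be the minimizer defining $s$ at time $T$, and put $y=w+\tau^{-1}\int_0^T\ell\,dt$. Then $G\tilde v=Gy$, and $\mathbb E\|y\|_q^q\le Cn$ by (3) and (4). Hölder's inequality yields $Q-1\le CQ^{1/q'}$, so $Q\le C$. The bound on $v$ follows from BDG and $\int_0^T|\ell_i|\le A_i(T)^{1/2}$. ∎

Let $\mathsf T$ be the minimum of $T$ and the first time $t$ at which

$$
\int_0^t\Psi(b)^2+\frac1n\sum_i\Big(A_i(t)^{q/2}+\sup_{t'\le t}|v_i^{t'}|^q\Big)=L .
$$

By Markov's inequality, we can fix $L\ge1$ such that $\mathbb P(\mathcal X,\ \mathsf T>2t_0)\ge4\epsilon_0$ for large $n$.

**Lemma B.4.** *There are a constant $C_*\ge1$, numbers $\varepsilon_n\to0$, and powers of two $\Lambda=\Lambda_n\to\infty$ with $\Lambda^\nu\le\log n$, such that the following has probability at least $3\epsilon_0$: $\mathcal X$ holds, $\mathsf T>t_0$, and*

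$$
\sum_iA_i(t_0)\wedge\Lambda<C_*n,\qquad\sum_i\big|[0,A_i(t_0)]\cap[\Lambda/2,\Lambda^\nu]\big|<\varepsilon_nn . \tag{5}
$$

*Proof.* Before $\mathsf T$, the set $S=\{i:|v_i|^q>L/c_0\}$ has at most $c_0n$ elements. By (X2), $\|v_S\|\le2\|\vartheta\|+C\|v_{S^c}\|$. Thus $\|v\|^2\le Cnb^2$.

Put $\lambda=n^{\eta/4}$ and $\rho_\lambda(r)=\lambda^2(\rho(r/\lambda)-1)$. Direct differentiation gives

$$
0\le\rho_\lambda\le r^2,\qquad 0<\rho_\lambda''\le2,\qquad|\rho_\lambda'|\le C|r|\rho_\lambda'',\qquad|\rho_\lambda'|\le2\lambda^{2-q}|r|^{q-1}.
$$

Itô's formula and Young's inequality show that, for $t\le\mathsf T$,

$$
\frac14\int_0^t\sum_i\rho_\lambda''(v_i)\ell_i^2\le\|v^t\|^2+C\int_0^t\|v\|^2-\sum_i\int_0^t\rho_\lambda'(v_i)\ell_i\,dB_i .
$$

By (3), the last term has quadratic variation at most $C\lambda^{4-2q}n^{2-2/q}n^p\le Cn^{2-\eta/2}$. Its supremum is therefore $o(n)$ in probability.

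On $\{\mathsf T>2t_0\}$, some $t\in[t_0,2t_0]$ has $b^2\le L/t_0$. Evaluate the inequality at this time, and use $\rho_\lambda''\ge c$ on $[-\lambda,\lambda]$. The clocks $A_i(t_0)$ of the samples with $\sup_{t\le t_0}|v_i^t|\le\lambda$ then sum to at most $Cn$. There are at most $Ln\lambda^{-q}$ other samples. Hence

$$
\sum_iA_i(t_0)\wedge\log n<C_*n
$$

on $\mathcal X\cap\{\mathsf T>2t_0\}$, apart from an event of vanishing probability.

The range $[\log\log n,\log n]$ contains $J_n\to\infty$ disjoint intervals $[\Lambda/2,\Lambda^\nu]$ with $\Lambda$ a power of two. For one of them, the second sum in (5), restricted to the event just obtained, has unconditional expectation at most $C_*n/J_n$. Apply Markov's inequality with $\varepsilon_n=J_n^{-1/2}$. ∎

#### B.2.2 Counting the Large Excursions

For a path $y$ and a grid of stopping times $0=\varsigma_0\le\dots\le\varsigma_N=t_0$, write

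$$
O_i(y)=\max_l\sup_{\varsigma_l\le t\le\varsigma_{l+1}}\big|(G_0(y^t-y^{\varsigma_l}))_i\big| .
$$

**Lemma B.5.** *Let $y=\int f\odot dZ$ with $f$ progressively measurable. If $\int\|f\|^2\le\epsilon n$ on each grid interval, then $(\mathbf E\,O_i(y)^2)^{1/2}\le CN^{1/\nu}\sqrt\epsilon$.*

*Proof.* On one interval, put $\alpha_l=\int f_l^2$. By BDG, Minkowski's inequality and (X4), the $\nu$-th moments of the martingale oscillations sum to at most

$$
C\,\mathbb E\sum_i\Big(\sum_{l\ne i}G_{il}^2\alpha_l\Big)^{\nu/2}\le C(\epsilon n)^{\nu/2}n^{1-\nu/2}=Cn\epsilon^{\nu/2}.
$$

Summing over the intervals bounds the martingale part. For the drift part, Cauchy–Schwarz bounds the sum of the squared oscillations by $C\sum_l(\varsigma_{l+1}-\varsigma_l)\epsilon n\le C\epsilon n$. ∎

Let $\bar\ell_i=\ell_i1\{A_i<\Lambda\}$, set to zero after $\mathsf T$ and after $\int\|\bar\ell\|^2$ reaches $C_*n$. Put $\bar v=\int\bar\ell\odot dZ$. The *main grid* consists of $0$, $t_0$, and the times at which $\int\|\bar\ell\|^2$ first reaches each multiple of $n/\Lambda$. It has $O(\Lambda)$ intervals.

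For a deterministic path $w$, let $\Omega(w)$ be the event of Lemma B.4 together with

$$
\sum_i\sup_{t\le t_0}\big|(G_0(v^t-\bar v^t-w^t))_i\big|^2+\sum_iO_i(\bar v)^2\le\varepsilon_n'n, \tag{6}
$$

where $O_i$ refers to the main grid.

**Lemma B.6.** *There are $\varepsilon_n'\to0$ and a deterministic set $\mathcal W$ of at most $\exp(n\Lambda^{-3})$ paths such that $\mathbb P(\bigcup_{w\in\mathcal W}\Omega(w))\ge2\epsilon_0$ for large $n$.*

*Proof.* Lemma B.5 gives $\mathbf E\,O_i(\bar v)^2\le C\Lambda^{2/\nu-1}\to0$. We split $v-\bar v$ according to the value of the clock, setting all integrands to zero after $\mathsf T$.

The part with $\Lambda\le A_i<\Lambda^\nu$ has total clock below $\varepsilon_nn$ under (5). Stop it when it reaches this total and apply Lemma B.5 with one interval. Its contribution to (6) is $o(n)$ in mean.

For $2^k\ge\Lambda^\nu$, let

$$
y_i^{(k)}=\int\ell_i\,1\{2^k\le A_i<2^{k+1}\}\,dZ_i .
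$$

By the definition of $\mathsf T$, this layer has at most $n_k=\lfloor Ln2^{-qk/2}\rfloor$ nonzero coordinates, and its $\ell_1$ norm is at most $2Ln$. Only layers with $2^{qk/2}\le Ln$ occur.

Put $\kappa=(q-1)/2$. Take the times at which the total clock of the layer first reaches each multiple of $n2^{-\kappa k}$. Round them up to multiples of $n^{-5}$ and cap them at $t_0$. They are stopping times and define $N_k\le C2^{k/2}$ intervals, so $N_kn_k\le Cn2^{-\kappa k}$.

Before $\mathsf T$ we have $b\le C\sqrt n$, and hence $\|\ell\|^2\le Cn^4$ by (3). Since $n2^{-\kappa k}\ge1$ for large $n$, each interval carries clock at most $2n2^{-\kappa k}$ even after rounding.

On each interval, let $w^{(k)}$ be the value of $y^{(k)}$ at the left endpoint, rounded toward zero to an integer vector. Each rounding error has squared norm at most $n_k$. By Lemma B.5,

$$
\Big(\mathbf E\sup_t\big|(G_0(y^{(k)}-w^{(k)}))_i\big|^2\Big)^{1/2}\le CN_k^{1/\nu}2^{-\kappa k/2}+C\sqrt{N_kn_k/n}\le C2^{-\kappa k/4}.
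$$

These bounds sum to $o(1)$. By Markov's inequality, (6) holds for the random path $w=\sum_kw^{(k)}$ on the event of Lemma B.4, apart from an event of vanishing probability.

It remains to count the possible values of $w$. The number of integer vectors with at most $n_k$ nonzero entries and $\ell_1$ norm at most $2Ln$ is at most $(Cn/n_k)^{2n_k}\le\exp(Ckn_k)$. Each grid time has at most $n^5+2$ possible values. The logarithm of the number of paths is therefore at most

$$
C\sum_kN_k(kn_k+\log n)\le Cn\Lambda^{-4}\log\Lambda+Cn^{1/q}\log n\le n\Lambda^{-3},
$$

where we used $\kappa\nu\ge4$ and $\Lambda\le\log n$. ∎

#### B.2.3 Fixing the Large Excursions

**Lemma B.7.** *Fix $j$. For large $n$, there are deterministic $X,z,z'$ and a deterministic path $g$ with the following properties. Both $(X,z)$ and $(X,z')$ lie in $\mathcal X$. The vector $z-z'$ has at least $nR_j^{-\gamma_j}/8$ nonzero entries, each of absolute value at least $2R_j^2$.*

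*Each of $z,z'$ has an associated **run**. A run is a measurable function of a Brownian motion $B$. It consists of a progressively measurable process $\bar\ell$ on $[0,t_0]$, a set $\mathcal G$ of indices, and paths $u_i,e_i$ for $i\in\mathcal G$, such that*

$$
\int_0^{t_0}\bar\ell_i^2\le\Lambda,\qquad\mathbf E\int_0^{t_0}\bar\ell_i^2\le C_*,\qquad\Lambda\,\mathbf P(i\notin\mathcal G)+\mathbf E\big[1_{\mathcal G}\sup_te_i^2\big]\to0. \tag{7}
$$

*For $i\in\mathcal G$ and $t\le t_0$, with $u^0$ determined by the noise vector of the run,*

$$
\bar\ell_i^t=\psi(u_i^t),\qquad u_i^t=u_i^0+\Big(G\int_0^t\bar\ell\odot dZ\Big)_i+g_i^t+e_i^t . \tag{8}
$$

*Proof.* Write the noise law as a mixture with component $\mathsf Q$. Let $I$ be the set of indices drawn from $\mathsf Q$ with $|z_i|\ge R_j^2$. Condition on $X$, on $I$, and on all of $z$ except its signs on $I$. These signs remain uniform, and $\mathcal X$ does not depend on them.

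By Lemma B.6 and the law of large numbers, we can fix the conditioning so that $\mathcal X$ holds, $|I|\ge nR_j^{-\gamma_j}/2$, and $\bigcup_w\Omega(w)$ has conditional probability at least $\epsilon_0$. Some single $\Omega(w)$ then has conditional probability at least $2p_n$, where $p_n=(\epsilon_0/2)\exp(-n\Lambda^{-3})$.

The sign vectors for which $\Omega(w)$ has Brownian probability at least $p_n$ form a fraction at least $p_n=e^{-o(n)}$ of all sign vectors. A Hamming ball of radius $|I|/4$ contains a fraction at most $\exp(-|I|/8)$. So two of these sign vectors differ in at least $|I|/4$ places. They define $z,z'$, and we set $g=G_0w$.

Boué and Dupuis (1998) prove that, for every bounded Borel function $f$ on path space,

$$
-\log\mathbb E\exp(-f(B))=\inf_\beta\mathbb E\Big[f\Big(B+\int_0^\cdot\beta\Big)+\frac12\int\|\beta\|^2\Big],
$$

where $\beta$ ranges over processes progressively measurable for the filtration of $B$. For each of $z,z'$, apply this formula to $f=n1_{\Omega(w)^c}$. We obtain $\beta$ such that

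$$
\mathbb E\int\|\beta\|^2\le Cn\Lambda^{-3},\qquad\mathbb P\Big(B+\int_0^\cdot\beta\notin\Omega(w)\Big)\le C\Lambda^{-3}.
$$

The shifted path has a law absolutely continuous with respect to Wiener measure, so we may use it to drive the flow. This defines $u$ and $\bar\ell$. Let $\mathcal G=\{i:A_i(t_0)<\Lambda\}$ when the shifted path lies in $\Omega(w)$, and let $\mathcal G$ be empty otherwise. By (5), $\Lambda\,\mathbf P(i\notin\mathcal G)\le2\varepsilon_n+C\Lambda^{-2}$.

Now $\bar v=\int\bar\ell\odot dZ+y$, where $y=\int\bar\ell\odot\beta\,dt$. Since $v_i=\bar v_i$ for $i\in\mathcal G$, (8) holds with

$$
e=Gy+G_0(v-\bar v-w).
$$

The second term is controlled by (6). For the first, Cauchy–Schwarz gives $\mathbf E\sup_ty_i^2\le C\Lambda^{-2}$, which controls the diagonal part of $Gy$.

The squares of $(G_0y)_i$ at the $O(\Lambda)$ times of the main grid have total $\mathbf E$-mean $O(\Lambda^{-1})$. Between these times, we use $O_i(y)\le O_i(\bar v)+O_i(\int\bar\ell\odot dZ)$. On $\mathcal G$, both terms vanish in mean square, by (6) and Lemma B.5. This proves (7). ∎

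#### B.2.4 Growth of the Tail

Write $\gamma=\gamma_j$ and $k=\lceil C_2\log\gamma\rceil$. For a run and an interval $J\subset[0,t_0]$, define

$$
A_i(J)=\int_J\bar\ell_i^2,\qquad\pi(x,J)=\mathbf E(A_i(J)-x)_+\le C_* .
$$

**Lemma B.8.** *Choose $C_2$, then $j$, then $n$ sufficiently large. Let $R\in[R_j,R_j^2]$, $x=\gamma R^2$, $\omega=a(R)^{-2}$, $\mu\ge R_j^{-\gamma}$, and $0\le t_1\le t_0-k\omega$. Suppose that one of the following holds.*

*(i) $t_1=0$, $x=R_j^4$, and $\mu=\|z-z'\|^2/n$.*

*(ii) One of the runs satisfies $\pi(x,J)=\mu$ and $\mathbf P(A_i(J)\ge x)\le\mu/R^2$, for a closed interval $J$ starting at $t_1$ with length at most $\omega$.*

*Then one of the runs satisfies $\pi(x,J')>2\mu$ for a closed interval $J'\subset[t_1,t_1+k\omega]$ of length $\omega$.*

*Proof.* Suppose not. The $o(1)$ terms below come from (7). For fixed $j$, they are uniform in all the choices in the lemma, so they are eventually below any prescribed multiple of $\mu$.

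**Coupling.** In case (i), take the two runs. Set $\sigma_i=0$ if $z_i\ne z_i'$, and $\sigma_i=\infty$ otherwise.

In case (ii), take two copies of the given run. Let $\sigma_i$ be the first $t\in J$ at which $A_i([t_1,t])=x$ in the first copy, and $\sigma_i=\infty$ if there is none.

In both cases, $\mathbf P(\sigma_i<\infty)\le\mu/R^2$. Drive the first copy by $B$. Drive the second by $B'$, where $B_i'$ equals $B_i$ until $\sigma_i$ and afterwards follows the increments of an independent Brownian motion. By Lévy's characterization, $B'$ is a Brownian motion. Primes refer to the second copy, and an index is *good* if it lies in $\mathcal G\cap\mathcal G'$.

Put $\Delta^0=u^0-u'^0$, which is zero in case (ii), and

$$
\Xi^t=\Delta^0+G\int_{t_1}^t(\bar\ell\odot dB-\bar\ell'\odot dB'),\qquad\Pi^t=-\frac1\tau G\int_{t_1}^t(\bar\ell-\bar\ell').
$$

The path $g$ cancels in (8). On good indices and for $t\ge t_1$, we therefore have $\Delta:=u-u'=\Xi+\Pi+e-e'$.

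The integrals defining $\Xi$ are orthogonal martingales. Their quadratic variation rates are $f_i=(\bar\ell_i-\bar\ell_i')^2$ before $\sigma_i$ and $f_i=\bar\ell_i^2+\bar\ell_i'^2$ afterwards. Define

$$
D(t)=\mathbf E\Big[(\Delta_i^0)^2+\int_{t_1}^tf_i\Big],\qquad Y(t)=\mathbf E\Big[(\Delta_i^0)^2+\int_{t\wedge\sigma_i}^tf_i\Big].
$$

In both cases, $Y(t_1+\omega)\ge\mu\ge\mathbf E(\Delta_i^0)^2$. Doob's inequality and Cauchy–Schwarz give

$$
\mathbf E\sup_{[t_1,t]}\Pi_i^2\le C(t-t_1)D(t),\qquad\mathbf E\Big[1_{\rm good}\sup_{[t_1,t]}\Delta_i^2\Big]\le CD(t)+o(1). \tag{9}
$$

**Upper bounds.** Let $t_2=t_1+k\omega$ and $\mathsf A_i=\int_{t_1}^{t_2}(\bar\ell_i^2+\bar\ell_i'^2)$. This is a sum of $2k$ clocks over intervals of length $\omega$. Our supposition gives $\mathbf E(\mathsf A_i-2kx)_+\le4k\mu$. Consequently,

$$
\mathbf E[\mathsf A_i;\mathsf A_i>4kx]\le8k\mu,\qquad\mathbf E[\mathsf A_i;\sigma_i<\infty]\le6k\gamma\mu,\qquad Y(t_2)\le7k\gamma\mu . \tag{10}
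$$

Since $\int f_i\le2\mathsf A_i\le4\Lambda$, the indices that are not good, or have $\sigma_i<\infty$, or have $\mathsf A_i>4kx$, contribute at most $Ck\gamma\mu+o(1)$ to $D$.

For any other index, put $U=|u_i|\vee|u_i'|$. Assumption 2.2 gives $f_i\le M^2a(U)^2\Delta_i^2$. For $H=C_1\sqrt{kx}\ge M$, it also gives $\int a(U)^21\{U>H\}\le M^2\mathsf A_i/H^2$. Hence

$$
\int_{t_1}^tf_i\le M^2a(H)^2\int_{t_1}^t\Delta_i^2+\frac{4M^4}{C_1^2}\sup_{[t_1,t]}\Delta_i^2 .
$$

Take expectations and use (9). For a large constant $C_1$, the last term is absorbed into $D(t)$. For large $n$ we obtain

$$
D(t)\le Ck\gamma\mu+Ca(H)^2\int_{t_1}^tD .
$$

We have $a(H)^2\le C(k\gamma)^\alpha/\omega$. Grönwall's inequality and (9) now yield

$$
\mathbf E\sup_{[t_1,t_2]}\Pi_i^2\le\mu\,\frac{Ck^2\gamma\exp(Ck^{1+\alpha}\gamma^\alpha)}{a(R_j)^2}. \tag{11}
$$

The fraction tends to zero as $j\to\infty$, because $\gamma=O(\log a(R_j))$, $k=O(\log\gamma)$ and $\alpha<1$.

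**Lower bound.** Let $t\in[t_1+\omega,t_2]$, so that every finite $\sigma_i$ is at most $t$. The martingale $\Xi_i$ has quadratic variation rate at least $G_{ii}^2f_i\ge f_i/4$. Also, $\sigma_i=0$ whenever $\Delta_i^0\ne0$. Conditioning at time $\sigma_i$ gives

$$
\mathbf E[(\Xi_i^t)^2;\sigma_i<\infty]\ge Y(t)/4 .
$$

We have $\langle\Xi_i\rangle\le C\Lambda$ and $\mathbf E\langle\Xi_i\rangle\le C$. Thus BDG and (X1) give $\mathbf E(\Xi_i^t)^4\le C\Lambda$. By Cauchy–Schwarz and (7), the indices that are not good contribute $o(1)$ to the last display.

On good indices with $\sigma_i<\infty$, Assumption 2.2 and $R\ge16M$ give

$$
f_i\ge M^{-2}a(R/16)^2\big(\Delta_i^2/4-R^2/256\big).
$$

Insert $\Delta_i^2\ge\Xi_i^2/2-(\Pi_i+e_i-e_i')^2$ and take expectations. By (7), (11) and $\mathbf P(\sigma_i<\infty)\le\mu/R^2$, for almost every such $t$,

$$
\frac{dY}{dt}\ge M^{-2}a(R/16)^2\Big(\frac{Y}{32}-\frac{\mu}{128}\Big)\ge\frac{c}{\omega}\,Y .
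$$

Here we used $Y\ge\mu$, and $c$ depends only on $M$. Hence $Y(t_2)\ge\mu\exp(c(k-1))$. For a large constant $C_2$, this contradicts (10). ∎

*Conclusion of the proof of Proposition B.2.* Start with case (i), where $x_0=R_j^4$ and $\mu_0=\|z-z'\|^2/n\ge R_j^{-\gamma}$.

Suppose that Lemma B.8, applied with $(x_l,\mu_l)$, has produced a run and an interval $J$ with $\pi(x_l,J)>2\mu_l$. Let $x_{l+1}$ maximize $y^\gamma\pi(y,J)$ over $y\in[0,x_l]$, and put $\mu_{l+1}=\pi(x_{l+1},J)$. The left derivative at the maximizer is nonnegative. Therefore

$$
\mu_{l+1}\ge2\mu_l,\qquad x_{l+1}^\gamma\mu_{l+1}\ge x_l^\gamma\mu_l,\qquad\mathbf P(A_i(J)\ge x_{l+1})\le\frac{\gamma\mu_{l+1}}{x_{l+1}} .
$$

By induction, $C_*x_{l+1}^\gamma\ge x_0^\gamma\mu_0\ge R_j^{3\gamma}$. Since $\gamma=O(\log R_j)$, the new level $R=\sqrt{x_{l+1}/\gamma}$ lies in $[R_j,R_j^2]$ for large $j$. The level has not increased, so the length of $J$ is at most $a(R)^{-2}$. Case (ii) therefore applies again, as long as we remain within $[0,t_0]$.

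After $1+\lceil\log_2(C_*R_j^\gamma)\rceil$ steps, we have $\mu_l>C_*$. Each step advances time by at most $k/a(R_j)^2$, so the total time used is

$$
O\big(\gamma_j^2\log R_j/a(R_j)^2\big).
$$

By Assumption 2.3, this is less than $t_0$ for large $j$. All the steps can thus be carried out, contradicting $\pi\le C_*$. ∎

## Appendix C. Proof of Theorem 3.2

Condition on $\theta^0$ and $z$. Let $\theta_\lambda$ be the flow with $\ell^\lambda$, and put $r_\lambda=X\theta_\lambda$. The Lipschitz constant of $\ell^\lambda$ in $r$ satisfies $L_\lambda^2\le(\mathsf g+o(1))\log\lambda$.

**The truncated flow.** For fixed $\lambda$, the pair $(h,\ell^\lambda)$ satisfies the regularity assumption of Nishiyama and Imaizumi (2026). Their Lemmas D.1 and D.2 hold for every $T$. The first states that the Euler scheme approximates the empirical laws of the flow in $W_2$, as $n\to\infty$ and then the step size tends to zero. The second states that, for a fixed step size, the empirical laws of the scheme converge in $W_2$, in probability, to deterministic laws.

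By completeness of $W_2$, $\theta_\lambda$ has a limit on every $[0,T]$. This limit is the DMFT solution on the interval given by their Theorem 3.2. Fan and Wang (2026) identify it on every interval when the limiting initial and noise laws have exponential moments.

**A stability estimate.** Let $\mathcal Y=\{\|X\|\le C\}$, with $C$ chosen so that $\mathbb P(\mathcal Y)\to1$. Suppose that on $\mathcal Y$ a process $V$ satisfies

$$
dV=-\Big(H+\frac dnX^\top f\Big)dt+\sqrt{\frac{\tau d}n}\sum_ix_if_i^\top dB_i,\qquad\|H\|\le C\|V\|+\phi,\qquad\|f\|\le L_\lambda\|XV\|+\phi .
$$

For $k\in\{2,2p_0+2\}$, Itô's formula and Young's inequality bound the drift of $\|V\|^k$ by $(C_0L_\lambda^2+C)\|V\|^k+C\phi^k$. The constant $C_0$ depends only on $\tau,\delta,p_0$ and the bound on $\|X\|$. With $E_\lambda=\exp(C_0L_\lambda^2T)$, Grönwall's inequality gives

$$
\sup_{t\le T}\mathbb E[\|V^t\|^k;\mathcal Y]\le CE_\lambda\Big(\|V^0\|^k+\sup_{t\le T}\mathbb E[(\phi^t)^k;\mathcal Y]\Big). \tag{12}
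$$

**Moments of the predictions.** Let $k=2p_0+2$. Let $\theta_{\lambda,i}$ be the truncated flow with $x_i$ replaced by zero, and let $\mathcal Y_i\supset\mathcal Y$ be the corresponding norm event. Both are independent of $x_i$.

Apply (12) to this flow with $\phi=C\sqrt n$. It gives $\mathbb E[\|\theta_{\lambda,i}^t\|^k;\mathcal Y_i]\le CE_\lambda n^{k/2}$. By independence and sub-Gaussianity,

$$
\mathbb E[\|(\theta_{\lambda,i}^t)^\top x_i\|^k;\mathcal Y_i]\le CE_\lambda .
$$

Next apply (12) to $V=\theta_\lambda-\theta_{\lambda,i}$, with $\phi=C(1+|z_i|)^{p_0}+L_\lambda\|\theta_{\lambda,i}^\top x_i\|$. Averaging over $i$ gives

$$
\sup_{t\le T}\frac1n\sum_i\mathbb E[\|(r_\lambda^t)_i\|^k;\mathcal Y]\le C(1+L_\lambda)^kE_\lambda^2 . \tag{13}
$$

**Removing the truncation.** Apply (12) with exponent 2 to $V=\theta_{2\lambda}-\theta_\lambda$. Here the Lipschitz constant is $L_{2\lambda}$, and $\phi=\|\ell^{2\lambda}(r_\lambda;z)-\ell^\lambda(r_\lambda;z)\|$.

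Row $i$ of this difference has norm at most $C\lambda^{p_0}$, and it vanishes unless $\|(r_\lambda)_i\|+|z_i|>\lambda$. Markov's inequality and (13) give

$$
\sup_{t\le T}\frac1n\mathbb E[\|\theta_{2\lambda}^t-\theta_\lambda^t\|^2;\mathcal Y]\le C\lambda^{-2}(1+L_\lambda)^kE_\lambda^2E_{2\lambda}\le C\lambda^{-2+3C_0\mathsf gT+o(1)}.
$$

Set $c_*=1/(3C_0)$. If $\mathsf gT<c_*$, the right side is at most $C/\lambda$, uniformly in $n$.

For fixed $n$, the untruncated flow does not explode, since its generator applied to $\log(e+\|\theta\|^2)$ is at most a multiple of that function. Hence $\theta_\lambda^t\to\theta^t$ almost surely as $\lambda\to\infty$. Summing the $L^2$ bounds over dyadic $\lambda$ and applying Fatou's lemma gives

$$
\sup_{t\le T}\frac1n\mathbb E\big[\|\theta^t-\theta_\lambda^t\|^2+\|r^t-r_\lambda^t\|^2;\mathcal Y\big]\le\frac C\lambda .
$$

The limits of the truncated flows are therefore Cauchy in $W_2$, with rate $O(\lambda^{-1/2})$. By the triangle inequality, the empirical laws of the untruncated flow converge in probability to their limit. ∎
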